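# A Sharp Computational Threshold for Fitting the Rectified Fisher-Bingham Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper establishes a computational threshold for the rectified and renormalized Fisher-Bingham (RRFB) model of compositional data with zeros. We consider correctly specified models with $p$ components. The eigenvalues of the quadratic parameter span at most $\kappa p$, the directional parameter has norm at most $2p$, and each latent coordinate is positive with probability at least $1/8$. For every fixed $\kappa$, polynomially many observations suffice for an accurate fit. For $\kappa<1/2$, we give a polynomial-time algorithm that recovers the parameters to any fixed inverse-polynomial accuracy. For $\kappa>1/2$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm returns an RRFB distribution within total variation distance $1/8$ of the truth throughout this class, even if the fitted parameters are unrestricted. It follows that approximate maximization of the likelihood over the class is NP-hard on data generated by the model itself. The results are asymptotic in $p$, and the hardness is worst-case over the class.

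## 1 Introduction

Microbiome studies record the relative abundances of hundreds of taxa, and any one specimen contains only some of them. A joint model for such data has to describe both the zeros and the positive abundances. It also has to be fitted at the dimension of the study, because merging taxa can change the scientific conclusion.

Log-ratio methods (Aitchison, 1982) need strictly positive compositions. Taking square roots places a composition on the unit sphere, where directional models are available (Scealy and Welsh, 2011). Han et al. (2026) gave exact zeros positive probability by rectifying and renormalizing a latent Fisher-Bingham direction. They proved that the resulting RRFB model is identifiable and fitted it by Monte Carlo expectation-maximization (MCEM). Their experiments reach $p=20$ components, their application merges the taxa into eleven, and they list faster likelihood calculations as future work. The cost of orthant integrals has also motivated alternative models (Schwob and Datta, 2026). This leaves open whether better numerical methods could make RRFB estimation scale with $p$.

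We answer this question for parameters of order $p$, the scale of the simulations of Han et al. (2026), when no taxon is rare. The answer depends on the eigenvalue range of the quadratic parameter. If the range is at most $\kappa p$ with $\kappa<1/2$, the parameters can be recovered in polynomial time, without evaluating the likelihood and without needing a fully positive composition. If $\kappa>1/2$, even a rough fit of the observed distribution is NP-hard in the worst case. The lower bound covers every polynomial-time method that returns RRFB parameters, whatever its objective function or initialization. Both problems would be easy if the latent directions were observed.

## 2 Review of the RRFB Model

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $z^\pm=\max(\pm z,0)$ componentwise. A direction $Z\sim\mathrm{FB}(A,\gamma)$ has density proportional to $\exp(-z^\top Az+\gamma^\top z)$ on the unit sphere $\mathcal S^{p-1}$. The symmetric matrix $A$ matters only up to a multiple of the identity, so its eigenvalues are normalized as $0=\lambda_1\le\cdots\le\lambda_p$. Put
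$$
\mathcal E=\{z\in\mathcal S^{p-1}:z^+\neq0\},\qquad T(z)=z^+/|z^+|.
$$
For $\theta=(A,\gamma)$, the RRFB distribution $P_\theta$ is the law of $Y=T(Z)$ given $Z\in\mathcal E$. Its density $f_\theta(y)$ is the integral of the Fisher-Bingham kernel over the preimage of $y$, divided by the integral over $\mathcal E$. Comparing kernels pointwise gives
$$
|\log f_\theta(y)-\log f_{\theta'}(y)|\le2\left(\|A-A'\|+|\gamma-\gamma'|\right).\tag{1}
$$

We use the saddlepoint representation of Kume and Wood (2005). For a Fisher-Bingham distribution on a sphere of radius $\rho$, monotonicity gives a unique $t>-\lambda_{\min}(A)$ such that
$$
\Sigma=\tfrac12(A+tI)^{-1},\qquad \mu=\Sigma\gamma,\qquad \operatorname{tr}\Sigma+|\mu|^2=\rho^2.\tag{2}
$$
The distribution is $N(\mu,\Sigma)$ conditioned on having norm $\rho$.

### 2.1 Computation

Without rectification, the family is tractable. Its normalizing constant can be computed numerically (Chen and Tanaka, 2021), and explicit estimators are available (Mardia et al., 2016; Fischer et al., 2024). The Bingham subfamily can be sampled efficiently (Ge et al., 2021; Power, 2026).

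For censored Gaussian vectors without renormalization, efficient estimators are known when the means are nonnegative (Wu et al., 2019) or when every pair of coordinates is often observed together (Bhattacharyya et al., 2025). These methods rely on Gaussian bivariate marginals, which a Fisher-Bingham direction does not have.

The closest hardness result that we know is due to Fotakis et al. (2021). They show that matching the distribution of a coarsely observed Gaussian to inverse-polynomial accuracy is NP-hard, by encoding the instance in nonconvex observation cells. Here the observation map is fixed, the accuracy is constant, and the instance must be carried by the parameter alone. Our reduction draws on the hardness of realizing partial geometric information in a prescribed dimension (Saxe, 1979; Hardt et al., 2014). An eigenvalue-range threshold is also known for sampling from Ising models (Galanis et al., 2024).

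## 3 Computational Threshold for RRFB Estimation

For fixed positive constants $\kappa$, $K$, and $\pi_0$, define
$$
\Theta_p(\kappa,K,\pi_0)=\left\{(A,\gamma):\ \lambda_1=0,\ \ \lambda_p\le\kappa p,\ \ |\gamma|\le Kp,\ \ \min_j\Pr(Z_j>0)\ge\pi_0\right\}.
$$
A polynomial-time algorithm may be randomized and may draw polynomially many independent observations from $P_\theta$. It reads their zero patterns exactly and their values to polynomially many bits, with arbitrary rounding. It returns rational numbers.

**Theorem 1 (Recovery below the threshold).** *Fix $\kappa<1/2$ and $K,\pi_0,D>0$. There is a polynomial-time algorithm, depending on these constants, whose output satisfies*
$$
\|\widehat A-A\|_{\mathrm F}+|\widehat\gamma-\gamma|\le p^{-D}
$$
*with probability tending to one as $p\to\infty$, uniformly over $\Theta_p(\kappa,K,\pi_0)$.*

By (1), the total variation and Kullback-Leibler errors of this fit are $O(p^{-D})$.

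**Theorem 2 (Hardness above the threshold).** *Fix $\kappa>1/2$, $K\ge2$, and $\pi_0\le1/8$. Suppose that, for all large $p$ and every $\theta\in\Theta_p(\kappa,K,\pi_0)$, a polynomial-time algorithm returns with probability at least $2/3$ a pair $\widehat\theta=(\widehat A,\widehat\gamma)$ satisfying*
$$
\mathrm{TV}(P_\theta,P_{\widehat\theta})\le\tfrac18
\qquad\text{or}\qquad
D_{\mathrm{KL}}(P_\theta\,\|\,P_{\widehat\theta})\le10^{-3}\log p.\tag{3}
$$
*The symmetric matrix $\widehat A$ and the vector $\widehat\gamma$ may be arbitrary. Then $\mathrm{NP}=\mathrm{RP}$.*

The divergence in (3) is the expected log-score difference used by Han et al. (2026) to assess their fits.

The value $1/2$ comes from the condensation mechanism of the spherical model (Berlin and Kac, 1952). Directions with eigenvalue $\kappa p$ can absorb a squared length of only about $1/(2\kappa)$ through their fluctuations. When $\kappa>1/2$, the remaining length can collect in a few directions, which switch whole groups of taxa on and off. When $\kappa<1/2$, the covariance in (2) is always well conditioned and this cannot occur.

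Web Appendix A develops inequalities valid for every Fisher-Bingham distribution. Web Appendices B and C prove Theorems 1 and 2.

### 3.1 Moment Extrapolation Algorithm

Let $W=Z/|Z^+|$, so that $W^+=Y$ is observed and
$$
Z=W\left(1+|W^-|^2\right)^{-1/2}.\tag{4}
$$
Below the threshold, $|W^-|^2$ is concentrated. A Taylor expansion of (4) therefore expresses the moments of $Z$ through moments of boundedly many coordinates of $W$. Those can be estimated from observations in which these few coordinates are positive. Polynomial extrapolation from an observed region also underlies the work of Daskalakis et al. (2021) on truncated densities.

**Algorithm 1** (RRFB estimation for $\kappa<1/2$)

1. Use a pilot sample to list the components that are ever zero.
2. Estimate bounded-order moments of $(W^+,W^-)$ by averaging the statistics (8).
3. Convert them to moments of $Z$ of order at most four by expanding (4).
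4. Solve the linear score-matching equations (9) for $(\widehat A,\widehat\gamma)$.

### 3.2 A Cycle of Co-occurring Blocks

The hard distributions have seven community types arranged in a cycle. Each type has a private block of taxa and shares one block with each neighbor. Every type displays the same $k$-dimensional latent vector in its own orthonormal frame, and the shared blocks impose linear equations between neighboring frames. Finding seven frames that satisfy these equations is NP-hard. Observations can nevertheless be simulated without a solution, because each observation displays only one frame.

The main step is to show that every accurate fit contains a solution. The unit-norm constraint leaves a nearly exact quadratic relation among the observed ratios in each type. A fit can reproduce these relations only if a single subspace, computable from $\widehat A$, is mapped almost isometrically into all seven frames, apart from a bounded number of directions.

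## 4 Consequences for Likelihood-Based Estimation

Let $\mathcal L_n(\theta')=n^{-1}\sum_i\log f_{\theta'}(Y_i)$, and abbreviate the parameter class to $\Theta_p$. Call $\widehat\theta\in\Theta_p$ a *$u$-maximizer* if $\mathcal L_n(\widehat\theta)\ge\sup_{\Theta_p}\mathcal L_n-u$.

**Corollary 1.** *Let the observations come from $P_\theta$ with $\theta\in\Theta_p$.*

*(a) For any fixed $\kappa,K,\pi_0$ there is a constant $C$ with the following property. If $0<\varepsilon<1$ and $n\ge Cp^4\varepsilon^{-2}\log(p/\varepsilon)$, then with probability at least $1-1/p$ every $u$-maximizer satisfies $D_{\mathrm{KL}}(P_\theta\|P_{\widehat\theta})\le u+\varepsilon$.*

*(b) Let $\kappa>1/2$, $K\ge2$, $\pi_0\le1/8$, and $n=p^5$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a $(10^{-4}\log p)$-maximizer with probability at least $3/4$ for all large $p$ and all $\theta\in\Theta_p$.*

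Web Appendix D gives the proof. Part (a) shows that the obstruction in Theorem 2 is purely computational. Part (b) applies in particular to MCEM constrained to $\Theta_p$, with any integration scheme and any restart rule of polynomial total cost.

## 5 Discussion

We have located the eigenvalue range at which RRFB estimation over $\Theta_p$ becomes intractable. Unless $\mathrm{NP}=\mathrm{RP}$, improvements in numerical integration cannot produce a fitting method with a general polynomial-time guarantee. Such a guarantee needs a structural assumption, and an eigenvalue range of $\kappa p$ with $\kappa<1/2$ is one that suffices.

Both theorems involve polynomials of large degree, so Algorithm 1 establishes tractability and is not proposed as a practical estimator. The simulations of Han et al. (2026) have $\lambda_p/p$ between $1.4$ and $2$, but Theorem 2 does not say that those particular parameters are hard. It also does not restrict density estimators outside the RRFB family or tests that avoid fitting the model.

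Two questions remain. One is the boundary case $\kappa=1/2$. The other arises because our hard instances contain pairs of taxa that almost never occur together. We do not know whether frequent co-occurrence of every pair restores tractability for all $\kappa$.

# Supplementary Materials

Throughout, $p$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change between occurrences and do not depend on $p$ or on the particular parameter. Other notation is local to each appendix.

## Web Appendix A: Gaussian Vectors Conditioned on a Sphere

Consider any Fisher-Bingham distribution in dimension $p'\in\{p-1,p\}$, with representation (2). Its parameters are unrestricted, and the constants in this appendix are absolute.

Write a point as $\mu+\Sigma^{1/2}g$. Let $Q(g)$ be $|\mu+\Sigma^{1/2}g|^2-\rho^2$ divided by its standard deviation under $g\sim N(0,I)$. In an eigenbasis of $\Sigma$,
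$$
Q(g)=\sum_i\{\alpha_i(g_i^2-1)+\beta_ig_i\},\qquad\alpha_i>0,\qquad\sum_i(2\alpha_i^2+\beta_i^2)=1.
$$
The Fisher-Bingham distribution corresponds to the law $\nu$ on $\{Q=0\}$ with surface density $\phi/(f_0|\nabla Q|)$. Here $\phi$ is the standard Gaussian density and $f_0$ is the density of $Q$ at zero. In this appendix, $\mathbb E$ and $\|\cdot\|_2$ refer to the unconditioned Gaussian. Let $\Pi=\Pi(g)$ be the projection onto $\nabla Q(g)^\perp$, and put $\ell=(\log p)^2$.

**Lemma 1.** *We have $f_0\ge c$. For $u\ge1$, every $1$-Lipschitz $F$, and every nonzero polynomial $P$ of degree at most two,*
$$
\nu(|F-\mathbb EF|\ge u)\le C\sqrt p\,e^{-cu^2},\qquad
\nu(|P|\ge u\|P\|_2)\le C\sqrt p\,e^{-cu}.\tag{5}
$$
*Moreover, $\nu(\ell^{-5}\le|\nabla Q|\le\ell)\ge1-1/p$.*

*Proof.* Since $\mathbb EQ=0$, $\mathbb EQ^2=1$, and $\mathbb EQ^4\le C$, both signs of $Q$ have probability at least $c$. Gaussian isoperimetry gives $\int_{Q=0}\phi\ge c$. The divergence theorem gives
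$$
\int_{Q=0}\phi|\nabla Q|=\mathbb E\left[(\Delta Q-g^\top\nabla Q)\mathbf 1\{Q<0\}\right]\le2.
$$
By Cauchy-Schwarz, $f_0=\int_{Q=0}\phi/|\nabla Q|\ge c$.

Next, $Q(0)=-\sum_i\alpha_i$, and $Q(-\beta/|\beta|)\le-|\beta|$ if $\beta\ne0$. Hence some $g^\circ$ with $|g^\circ|\le1$ has $Q(g^\circ)\le-1/\sqrt3$. By convexity, $(g-g^\circ)^\top\nabla Q(g)\ge1/\sqrt3$ on $\{Q=0\}$. For locally Lipschitz $h\ge0$, the divergence theorem applied to $h\phi\,(g-g^\circ)$ now yields
$$
\int h\,d\nu\le C\,\mathbb E\left|(g-g^\circ)^\top\nabla h+h\{p'-g^\top(g-g^\circ)\}\right|
\le C\sqrt p\,(\|h\|_2+\|\nabla h\|_2).
$$
Take $h=\min\{1,(G-u+1)^+\}$ with $G=|F-\mathbb EF|$ or $G=|P|/\|P\|_2$. Gaussian concentration gives the first bound in (5). The second follows from Cauchy-Schwarz, the exponential tail of Gaussian quadratics, and $\mathbb E|\nabla P|^4\le C\|P\|_2^4$.

For the last assertion we apply (5) a bounded number of times with $u=\ell$, each time discarding probability $o(1/p)$. Taking $P=|\nabla Q|^2$ gives the upper bound. For the lower bound, split $Q=Q_1+Q_2$, where $Q_1$ contains the terms with index in $I=\{i:\alpha_i\ge\ell^{-4}\}$. Then $|I|\le\ell^8$. Put $v=\|Q_2\|_2$.

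If $v\ge\ell^{-2}$, the polynomial $|\nabla Q_2|^2$ has mean at least $v^2$ and standard deviation at most $4\ell^{-4}v$. Hence $|\nabla Q|^2\ge v^2-4\ell^{-3}v\ge\ell^{-4}/2$.

If $v<\ell^{-2}$, then $Q_1=-Q_2\ge-1/\ell$ and $|g_I|\le\ell^4+\ell$. Since $\|Q_1\|_2^2\ge3/4$, the argument above gives a point of norm at most one where $Q_1\le-1/2$. Convexity gives $(|g_I|+1)|\nabla Q_1|\ge1/4$. In both cases $|\nabla Q|\ge\ell^{-5}$. ∎

The next lemma is a conditional form of the strong anticoncentration inequality of Kane (2012, Lemma 7), and the proof follows his argument.

**Lemma 2.** *For every polynomial $P$ of degree at most three and all $\tau,u>0$,*
$$
\nu\left(|P|<\tau,\ |\Pi\nabla P|\ge u\tau,\ |\nabla Q|\ge\ell^{-5}\right)\le C\ell^5/u.
$$

*Proof.* Take independent standard Gaussian vectors $g_1,g_2,g_3$, and define $\Phi(\omega)=(P,Q)(\sum_i\omega_ig_i)$ for $\omega\in\mathcal S^2$. By Bézout's theorem, each value of $\Phi$ has at most $12$ preimages with nonzero Jacobian. The area formula gives
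$$
\int_{\mathcal S^2}\mathbf 1\{\Phi\in(-\tau,\tau)\times(-\delta,\delta)\}\,|\det d\Phi|\,d\omega\le48\tau\delta.
$$
For fixed $\omega$, the point $g=\sum_i\omega_ig_i$ and its derivatives in two orthonormal tangent directions are independent standard Gaussians. Given $g$, the expected absolute Jacobian is therefore an absolute constant times $|\Pi\nabla P|\,|\nabla Q|$. Take expectations, divide by $2\delta$, and let $\delta\to0$. The coarea formula and lower semicontinuity of the indicator give
$$
f_0\int\mathbf 1\{|P|<\tau\}\,|\Pi\nabla P|\,|\nabla Q|\,d\nu\le C\tau.
$$
Markov's inequality and $f_0\ge c$ complete the proof. ∎

**Lemma 3.** *Let $p=k^{100}$. Let $q$ be a quadratic polynomial, and let $F$ be an affine map into $\mathbb R^{2k}$ with linear part $\dot F$. Suppose that $\nu(|q|<\tau,\ |F|<\tau)\ge1/k$. Then there are a linear hyperplane $\mathcal H$ and a real number $\eta$ such that*
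$$
|\dot Fh|\le k^8\tau|h|,\qquad|h^\top(\nabla^2q-\eta\Sigma)h|\le k^8\tau|h|^2\qquad(h\in\mathcal H).
$$

*Proof.* Write $N=\nabla Q$ and $R=\Pi\nabla q=\nabla q-\zeta N$, where $\zeta=N^\top\nabla q/|N|^2$. Apply Lemma 1, and apply Lemma 2 with $u=k^3$ to $q$ and to each component of $F$. This gives an event $\mathcal A$ with $\nu(\mathcal A)\ge1/(2k)$ on which
$$
\ell^{-5}\le|N|\le\ell,\qquad|R|\le k^3\tau,\qquad\|\dot F\Pi\|\le k^4\tau.
$$

For each vector $\xi$, the function $P_\xi=|N|^2\xi^\top R$ is a polynomial of degree at most three in $g$. It is linear in $\xi$, so $\Pi\nabla P_\xi=M(g)\xi$ for a matrix $M(g)$. Suppose that $\|M\|>k^7\tau$ throughout $\mathcal A$, and draw $\xi\sim N(0,I)$. For each $g\in\mathcal A$, with probability at least $1/4$ we have both $|P_\xi|<k^4\tau$ and $|M\xi|\ge k^7\tau$. By Fubini's theorem, some fixed $\xi$ satisfies both on a subset of $\mathcal A$ of measure at least $1/(8k)$. This contradicts Lemma 2. Hence $\|M\|\le k^7\tau$ at some point of $\mathcal A$.

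At that point take $\mathcal H=N^\perp$. For $h\in\mathcal H$, differentiation gives
$$
Mh=2(h^\top R)\,\Pi(\nabla^2Q)N+|N|^2\,\Pi(\nabla^2q-\zeta\nabla^2Q)h.
$$
The first term has norm at most $C\ell k^3\tau|h|$. Dividing by $|N|^2\ge\ell^{-10}$ proves the claim, since $\nabla^2Q$ is a multiple of $\Sigma$. ∎

## Web Appendix B: Recovery Below the Threshold

### B.1 Concentration

Let $X=\sqrt p\,Z$, and let $G\sim N(\mu,\Sigma)$ be the Gaussian in its representation (2). Thus $\Sigma^{-1}=2(A/p+tI)$ and $\mu=\Sigma\gamma/\sqrt p$. The eigenvalues of $\Sigma^{-1}$ lie in $[2t,2t+2\kappa]$. Since $\operatorname{tr}\Sigma\le p$, we have $2t\ge1-2\kappa>0$. This is the only use of $\kappa<1/2$.

Equation (2) also gives $1\le\|\Sigma\|+K^2\|\Sigma\|^2$, so $t\le C$. Therefore $cI\preceq\Sigma\preceq CI$, and Lemma 1 gives
$$
\Pr\{|F(X)-\mathbb EF(G)|\ge u\}\le C\sqrt p\,e^{-cu^2}\tag{6}
$$
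for every $1$-Lipschitz $F$.

The prevalence condition and (6) imply $\mu_j\ge-C\sqrt{\log p}$. The function $\sum_j\min\{1,(x_j+1)^+\}$ is $\sqrt p$-Lipschitz and has mean at least $\pi_0p$ under $X$. By (6), its mean under $G$ is at least $\pi_0p/2$. Hence at least $\pi_0p/4$ indices satisfy $\Pr(G_j>-1)\ge\pi_0/4$, and so have $\mu_j\ge-C$. It follows that $\mathbb E|G^+|^2\ge cp$. Since $|G^+|$ has bounded variance, $\mathbb E|G^+|\ge c\sqrt p$.

By (6), $\Pr(Z\notin\mathcal E)\le e^{-cp}$. All statistics below are polynomially bounded, so conditioning on $\mathcal E$ changes their expectations negligibly. Put $\widetilde W_j=\max(W_j,-1)\in[-1,1]$, with $\widetilde W=0$ outside $\mathcal E$. Apply (6) to $|X^+|$, $|X^-|$, and the coordinates of $X$. Except with probability $\exp(-cp^{1/3})$,
$$
\widetilde W=W,\qquad\left||W^-|^2-R_0\right|\le p^{-1/3},\qquad\text{where }R_0=\left(\mathbb E|G^-|\big/\mathbb E|G^+|\right)^2\le C.\tag{7}
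$$

### B.2 Extrapolation

**Lemma 4.** *Fix positive integers $d$ and $D_1$. In polynomial time, with probability tending to one, we can estimate within $p^{-D_1}$ the expectations of all products of at most $d$ factors of the form $\widetilde W_j^+$ or $\widetilde W_j^-$.*

*Proof.* Let $J$ contain the components that are zero in at least one of $p^{D_1+2}$ pilot observations. With probability tending to one, $\Pr(Y_j=0)\le p^{-D_1-1}$ for all $j\notin J$, and $\Pr(Y_j=0)\ge p^{-D_1-4}$ for all $j\in J$. A product containing $\widetilde W_j^-$ with $j\notin J$ can then be estimated by zero. For $j\in J$, (6) gives $|\mu_j|\le C\sqrt{\log p}$.

For any other product, let $S\subseteq J$ be the set of indices of its negative-part factors. If $S$ is empty, the product is observed. Otherwise define
$$
\omega=Z_{-S}/|Z_{-S}|,\qquad U=T(\omega),\qquad V=\sqrt p\,Z_S/|Z_{-S}^+|.
$$
We disregard the exponentially rare event $\omega^+=0$. Both $U$ and $V^+$ are functions of $Y$, and
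$$
(W_S,W_{-S}^+)=(V,\sqrt p\,U)\big/\sqrt{p+|V^+|^2}.
$$
The product is therefore a known Lipschitz function $F(V,U)$ with $|F|\le1$. By (6), we can choose $L=C\sqrt{\log p}$ so that $\Pr(V\notin[-L,L]^S)\le p^{-D_1-1}$.

Put $b=|\omega^+|/\sqrt p$ and $z(v)=(bv,\omega)/\sqrt{1+b^2v^\top v}$. Given $\omega$, the density of $V$ is
$$
f_\omega(v)\propto(1+b^2v^\top v)^{-p/2}\exp\{-z(v)^\top Az(v)+\gamma^\top z(v)\}.
$$
It is holomorphic for complex $v$ with $|v|\le\sqrt p/2$. Since $\|A\|$ and $|\gamma|$ are $O(p)$, on this set
$$
\log\{f_\omega(v)/f_\omega(0)\}=l_\omega^\top v+O(|v|^2),\qquad l_\omega=b(\gamma_S-2A_{S,-S}\,\omega).
$$
We have $(\gamma-2AZ)/\sqrt p=2tX-\Sigma^{-1}(X-\mu)$ and $|Z-(0,\omega)|\le2|Z_S|$. Hence
$$
|l_\omega|\le C|X_S|+\left|\{\Sigma^{-1}(X-\mu)\}_S\right|.
$$

Call $\omega$ *good* if $|l_\omega|\le u\sqrt{\log p}$, where $u$ is a large constant chosen last. No constant below depends on $u$. By (6), $\omega$ is good except with probability $p^{-cu^2}$.

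For good $\omega$, integrating over a unit cube shows that $f_\omega(0)\le p^{Cu}$. Thus $|f_\omega|\le p^{Cu}$ on the polydisc of radius $\varrho L$, where $\varrho=2\cdot7^d$. By Cauchy's estimate, the Taylor polynomial of degree $r$ approximates $f_\omega$ on $[-L,L]^S$ within $p^{Cu}\varrho^{-r}$.

Let $P_0,P_1,\ldots$ be the orthonormal Legendre polynomials on $[0,L]$. They satisfy $|P_i|\le\sqrt{(2i+1)/L}$ there, and $|P_i|\le6^i\sqrt{(2i+1)/L}$ on $[-L,L]$. Define
$$
\mathcal K(v,v')=\prod_{j\in S}\sum_{i=0}^rP_i(v_j)P_i(v_j').
$$
Integration against $\mathcal K(v,\cdot)$ over $[0,L]^S$ returns the value at $v$ of any polynomial of degree at most $r$. Also $|\mathcal K|\le(C7^r/L)^{|S|}$ on $[-L,L]^S\times[0,L]^S$. The statistic
$$
\varphi=\mathbf 1\{V\in(0,L]^S\}\int_{[-L,L]^S}F(v,U)\,\mathcal K(v,V)\,dv\tag{8}
$$
is a function of $Y$ and is bounded by $C7^{dr}$. For good $\omega$, subtracting the Taylor polynomial from $f_\omega$ gives
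$$
\left|\mathbb E(\varphi\mid\omega)-\int_{[-L,L]^S}F(v,U)f_\omega(v)\,dv\right|\le p^{C_1u}2^{-r}.
$$

Choose $r=\lceil(C_1u+D_1+1)\log_2p\rceil$. Then $|\varphi|\le p^{C_2u}$, so the remaining $\omega$ contribute a bias of at most $2p^{C_2u-cu^2}$. For a sufficiently large constant $u$, the total bias is $O(p^{-D_1-1})$. The integral in (8) has bounded dimension and a polynomially Lipschitz integrand, so a grid evaluates it to the required accuracy in polynomial time. Hoeffding's inequality for a fresh sample and a union bound finish the proof. ∎

### B.3 Recovery of the Parameters

*Proof of Theorem 1.* Lemma 4 estimates $\mathbb E|\widetilde W^-|^2$. By (7), this gives $\widehat R\ge0$ with $|\widehat R-R_0|\le3p^{-1/3}$.

Express a monomial in $Z$ of degree at most four through (4). Replace $W$ by $\widetilde W$, and replace the power of $1+|\widetilde W^-|^2$ by its Taylor polynomial of order $d'$ about $1+\widehat R$. By (7), the expectation changes by $O(p^{-d'/3})$. The result is a combination, with bounded coefficients, of $O(p^{d'})$ products covered by Lemma 4. Thus all moments of $Z$ of order at most four can be estimated to any fixed inverse-polynomial accuracy.

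Consider functions $q(z)=z^\top Bz+b^\top z$ with $B$ symmetric and traceless, normed by $\|q\|^2=\|B\|_{\mathrm F}^2+|b|^2$. Up to a constant, the log density of $Z$ is such a function $q_0$. With the spherical gradient and Laplacian, integration by parts gives the score-matching equations (Mardia et al., 2016)
$$
\mathbb E[\nabla q(Z)^\top\nabla q_0(Z)]=-\mathbb E[\Delta q(Z)]\qquad\text{for all }q.\tag{9}
$$
This is a linear system for $q_0$. Its coefficients are combinations of moments of order at most four, with polynomially bounded weights. It remains to bound its smallest eigenvalue.

Let $h=|\nabla q|^2$, and let $e$ be a uniform unit tangent vector at $Z$. Geodesic flow preserves the uniform measure on the unit tangent bundle, and the log density is $Cp$-Lipschitz. Hence
$$
\mathbb Eh(Z\cos\psi+e\sin\psi)\le C\,\mathbb Eh(Z)\qquad(0\le\psi\le1/p).
$$
On a great circle, $h$ is a nonnegative trigonometric polynomial of degree at most four. Its average over $[0,1/p]$ is at least $cp^{-8}$ times its maximum, by the substitution $\tan(\psi/2)$ and equivalence of norms for polynomials of degree eight. By polar coordinates, the average of that maximum over $e$ is at least the uniform average of $h$ on the sphere. Therefore
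$$
\mathbb Eh(Z)\ge cp^{-8}\left\{\Big(1-\frac1p\Big)|b|^2+\frac{4\|B\|_{\mathrm F}^2}{p+2}\right\}\ge cp^{-9}\|q\|^2.
$$
Since $\|q_0\|\le Cp^{3/2}$, solving (9) with the estimated moments recovers $q_0$ to any fixed inverse-polynomial accuracy. Shifting to the normalization $\lambda_1=0$ multiplies the error by $O(\sqrt p)$. ∎

The analysis of (9) holds for every fixed $\kappa$. Estimation from unrectified directions therefore takes polynomial time on both sides of the threshold.

## Web Appendix C: Hardness Above the Threshold

Since the classes are nested, we may assume that $\kappa\in(1/2,1]$ is rational.

### C.1 Seven Equations for Orthogonal Matrices

One-in-three satisfiability without negations is NP-complete (Schaefer, 1978). Encode a clause $\{a,b,c\}$ as $\chi_a+\chi_b+\chi_c+\chi_0=0$, using one extra sign variable $\chi_0$. It is therefore NP-hard to decide whether $\Gamma\chi=0$ has a solution $\chi\in\{\pm1\}^m$, where $\Gamma$ is a zero-one matrix with four ones in each row. By adding unused variables, we may assume that $m$ is large and $\ker\Gamma\neq\{0\}$. Put
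$$
M=m^9,\qquad k=4M,\qquad p=k^{100}.
$$

Identify $\mathbb R^k$ with $\mathbb R^4\otimes\mathbb R^M$, and split $\mathbb R^M$ into $m^8$ *copies* of $\mathbb R^m$. Let $\eta_1,\ldots,\eta_M$ be the probability vectors in $\mathbb R^4$ whose last three entries lie in $\{0,1,\ldots,m^3-1\}/(6m^3)$. Define orthogonal projections as follows.

- For $a=1,\ldots,4$, $E_a$ projects onto $e_a\otimes\mathbb R^M$.
- $E_0$ projects onto the vectors in $e_1\otimes\mathbb R^M$ that are constant on each copy.
- $E_\Gamma$ projects onto the vectors in $e_1\otimes\mathbb R^M$ whose copies all lie in the row space of $\Gamma$.
- $E_*$ projects onto the span of the vectors $\sqrt{\eta_i}\otimes e_i$.

Choose an orthogonal $m\times m$ matrix $J_0$ with $J_0\mathbf 1\in\ker\Gamma$. Let $J$ act as $J_0$ on each copy in $e_1\otimes\mathbb R^M$ and as the identity elsewhere. Then $E_\Gamma JE_0=0$. Set
$$
\begin{gathered}
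H_1=I-E_4,\quad H_2=I-E_3,\quad H_3=I-E_2,\quad H_4=I-E_1+E_0,\\
H_5=(I-E_1+E_\Gamma)J,\quad H_6=E_*,\quad H_7=I-E_*.
\end{gathered}
$$
Let $H_5'=I-E_1+E_\Gamma$, and let $H_r'=H_r$ for $r\ne5$. Each of these matrices has norm one and is isometric on a subspace of dimension at least $M$. With indices modulo seven, consider the equations
$$
H_rO_r=H_r'O_{r+1},\qquad O_r\in\mathrm O(k),\qquad r=1,\ldots,7.\tag{10}
$$

**Lemma 5.** *(a) If $\Gamma\chi=0$ has a sign solution, then (10) has a solution.*

*(b) Suppose that orthogonal matrices satisfy (10) up to errors of Frobenius norm $O(1)$, and that $\|\widehat U-O_6O_1^\top\|_{\mathrm F}=O(1)$. For large $m$, the signs of the first $M$ diagonal entries of $\widehat U$ solve $\Gamma\chi=0$ on at least one copy.*

*Proof.* (a) For every $v$ in the row space of $\Gamma$, both $J_0^\top v$ and $\operatorname{diag}(\chi)v$ are orthogonal to $\mathbf 1$. Hence there is an orthogonal matrix whose transpose fixes $\mathbf 1$ and sends $J_0^\top v$ to $\operatorname{diag}(\chi)v$ for all such $v$. Let $R$ apply this matrix to each copy, and let $S$ apply $\operatorname{diag}(\chi)$ to each copy. Take
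$$
\begin{gathered}
O_1=I,\quad O_2=\operatorname{diag}(I,I,I,S),\quad O_3=\operatorname{diag}(I,I,S,S),\quad O_4=\operatorname{diag}(I,S,S,S),\\
O_5=\operatorname{diag}(R,S,S,S),\quad O_6=\operatorname{diag}(S,S,S,S),\quad O_7=E_*O_6+I-E_*.
\end{gathered}
$$
The matrix $O_7$ is orthogonal because $O_6$ commutes with $E_*$. Substitution verifies (10).

(b) Write $\approx$ for equality up to Frobenius norm $O(1)$. Multiplying on the right by $O_1^\top$, we may assume $O_1=I$. Put $U=O_6$.

For $a\in\{2,3,4\}$, let $F=E_a+\cdots+E_4$ and $r=6-a$. Equations $1,\ldots,r-1$ of (10) give $(I-F)O_r\approx I-F$, and equations $r,\ldots,5$ give $FO_r\approx FU$. By equations 6 and 7, the same two relations hold for $F=E_*$ and $r=7$. In each case,
$$
FU(I-F)\approx FO_rO_r^\top(I-F)=0.
$$
Orthogonality of $U$ gives $\|FU(I-F)\|_{\mathrm F}=\|(I-F)UF\|_{\mathrm F}$, so $UF\approx FU$. Thus $U$ approximately commutes with $E_1,\ldots,E_4$ and $E_*$. Equations $1,\ldots,4$ also give $E_0O_5\approx E_0$. Together with equation 5, this yields
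$$
E_\Gamma UE_0\approx E_\Gamma JO_5O_5^\top E_0=0.\tag{11}
$$

Let $U'$ be the upper-left $M\times M$ block of $U$. Since
$$
E_1E_*E_aE_*E_1=e_1e_1^\top\otimes\operatorname{diag}\big((\eta_{i1}\eta_{ia})_{i\le M}\big),
$$
the block $U'$ approximately commutes with these four diagonal matrices. That is,
$$
\sum_{i,i'}(U'_{ii'})^2\,|\eta_{i1}\eta_i-\eta_{i'1}\eta_{i'}|^2=O(1).
$$
The vectors $\eta_{i1}\eta_i$ are $cm^{-3}$-separated, because dividing such a vector by its coordinate sum $\eta_{i1}\ge1/2$ returns $\eta_i$. The squared off-diagonal entries of $U'$ therefore sum to $O(m^6)$. Also $\|U'\|_{\mathrm F}^2\ge M-O(1)$ and $|U'_{ii}|\le1$. If $S$ is the diagonal matrix of the signs of $U'_{ii}$, with ties broken arbitrarily, it follows that $\|U'-S\|_{\mathrm F}^2=O(m^6)$.

By (11), $\|E_\Gamma(e_1e_1^\top\otimes S)E_0\|_{\mathrm F}^2=O(m^6)$. A copy whose signs violate a row of $\Gamma$ contributes at least $1/m$ to this quantity. Hence only $O(m^7)$ copies fail. The signs read from $\widehat U$ differ from those of $S$ in $O(m^6)$ positions, and there are $m^8$ copies. ∎

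### C.2 The Generating Distribution

Suppose that the instance is satisfiable, and fix a solution of (10). Put $u_r=(\cos(2\pi r/7),\sin(2\pi r/7))^\top$ for integer and half-integer $r$. Let $\vartheta=0.95\pi/7$ and
$$
B_r=\left(2I-\tfrac12H_r^\top H_r-\tfrac12H_{r-1}'^{\top}H_{r-1}'\right)^{1/2},
$$
so that $I\preceq B_r^2\preceq2I$.

Divide the $p$ coordinates into a reference coordinate $0$, seven private blocks and seven shared blocks of size $2k$, and a remainder. For $a\in\mathbb R^2$ and $x\in\mathbb R^k$, define the affine map $v_0+\Lambda a+Lx\in\mathbb R^p$ by the following table. The two signs give the two halves of a block.

| Coordinates | Value |
|---|---|
| Reference | $1$ |
| Private block $r$ | $(u_r^\top a-\cos\vartheta)\mathbf 1\pm B_rO_rx$ |
| Shared block $r$ | $\{u_{r+1/2}^\top a-\cos(\vartheta+\pi/7)\}\mathbf 1\pm H_rO_rx$ |
| Remainder | $0$ |

The vector $v_0$ and the ranges of $\Lambda$ and $L$ are mutually orthogonal. Rotational symmetry gives $\Lambda^\top\Lambda=14kI$, and (10) gives $L^\top L=28I$.

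Put $\sigma^2=1/(2\kappa p)$, and define $b>0$ by
$$
b^2(14k+|v_0|^2)=1-\frac1{2\kappa}.
$$
This is possible because $\kappa>1/2$, and $b$ is of order $k^{-1/2}$. Let $A$ have eigenvalue $0$ on the range of $\Lambda$, eigenvalue $\frac12(\sigma^2+28b^2/k^2)^{-1}$ on the range of $L$, and eigenvalue $\kappa p$ on their orthogonal complement. Let $\gamma=2\kappa pb\,v_0$. Then $\lambda_1=0$, $\lambda_p=\kappa p$, and $|\gamma|\le2p$.

Surface measure on $\mathcal S^{p-1}$ factors into Lebesgue measure on the unit ball of $(\operatorname{range}\Lambda)^\perp$ and a uniform angle. Therefore $Z\sim\mathrm{FB}(A,\gamma)$ can be generated as follows. Independently draw $x\sim N(0,k^{-2}I_k)$ and a centered isotropic Gaussian $\xi$ in $(\operatorname{range}\Lambda)^\perp$ with variance $\sigma^2$ per direction. Put $\zeta=b(v_0+Lx)+\xi$, and condition on $|\zeta|<1$. Give $a$ a uniform direction, and set
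$$
14kb^2|a|^2=1-|\zeta|^2,\qquad Z=\zeta+b\Lambda a.
$$

By Gaussian tail bounds, except with probability $e^{-ck}$,
$$
|x|\le\frac2{\sqrt k},\qquad\max_j|\xi_j|\le\frac k{\sqrt p},\qquad|(v_0+Lx)^\top\xi|\le\frac{k^2}{\sqrt p},\qquad\left||\xi|^2-\frac1{2\kappa}\right|\le\frac k{\sqrt p}.
$$
Call this event *typical*. On it, expanding $|\zeta|^2$ shows that $|\zeta|<1$ and
$$
|x|^2+\frac k2(|a|^2-1)=O(k^{-47}),\qquad
\max_j\left|\frac{Z_j}{Z_0}-(v_0+\Lambda a+Lx)_j\right|=O(k^{-48}).\tag{12}
$$
In addition, $Z_0>0$, $|a|=1+o(1)$, and $|Lx|=o(1)$.

An observation has *type $r$* if the angle between $a$ and $u_r$ is at most $\pi/7$. The *blocks of type $r$* are private block $r$ and shared blocks $r-1$ and $r$. In a typical observation of type $r$, all other blocks are negative. If the angle is at most $0.9\pi/7$, the three blocks of type $r$ are positive.

Every block coordinate is thus positive with probability at least $0.9/7-o(1)>1/8$. The reference coordinate is typically positive, and the remainder coordinates are symmetric. Hence $\theta=(A,\gamma)\in\Theta_p(\kappa,2,1/8)$.

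**Lemma 6.** *Given only $\Gamma$, we can sample in polynomial time from a distribution within total variation distance $e^{-ck}$ of $P_\theta$.*

*Proof.* Draw the direction of $a$, which determines the type $r$. Then draw $x_r=O_rx\sim N(0,k^{-2}I)$ directly. By (10), the entries of $Lx$ on the blocks of type $r$ are $\pm B_rx_r$, $\pm H_{r-1}'x_r$, and $\pm H_rx_r$, all of which are known. The rest of $Lx$ has known length, because $|Lx|^2=28|x_r|^2$.

That rest lies in the space $\mathcal R$ of vectors supported on the other blocks and having opposite halves. This space is orthogonal to $v_0$ and to the range of $\Lambda$. An orthogonal transformation of $\mathcal R$ preserves the law of $\xi$, the norm of $\zeta$, and all coordinates outside those blocks. We may therefore replace the rest of $Lx$ by a vector of the same length in a fixed direction of $\mathcal R$.

Form $Z$, set the other blocks to zero, and apply $T$. This reproduces $P_\theta$ except on the atypical event. Every step can be carried out to polynomially many bits in polynomial time. ∎

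### C.3 Recovering a Solution From an Arbitrary Fit

For $z$ with $z_0>0$, put $w=z_{-0}/z_0$. Define three maps, all computable from $\Gamma$.

- $X_rw$ is $B_r^{-1}$ times half the difference of the two halves of private block $r$.
- $D_rw$ is half the difference of the two halves of shared block $r$.
- $a_r(w)$ is the vector $a\in\mathbb R^2$ for which $u_{r-1/2}^\top a-\cos(\vartheta+\pi/7)$ and $u_{r+1/2}^\top a-\cos(\vartheta+\pi/7)$ equal the averages of $w$ over shared blocks $r-1$ and $r$.

The first two maps are linear and the third is affine. Put $\tau=k^{-30}$ and
$$
F_rw=(D_rw-H_rX_rw,\ D_{r-1}w-H_{r-1}'X_rw),\qquad
q_r(w)=|X_rw|^2+\frac k2\left(|a_r(w)|^2-1\right).
$$
By (12), with probability at least $0.9/7-o(1)$ under $\theta$, we have $|X_rw-O_rx|<\tau$ and
$$
z_0\text{ and the blocks of type }r\text{ are positive},\quad|X_rw|\le1,\quad|F_rw|<\tau,\quad|q_r(w)|<\tau.\tag{13}
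$$

**Lemma 7.** *From $\Gamma$ and any rational $\widehat\theta$ satisfying (3), a sign solution of $\Gamma\chi=0$ can be computed in time polynomial in $p$ and the bit length of $\widehat\theta$.*

*Proof.* Let $\widehat Z\sim\mathrm{FB}(\widehat A,\widehat\gamma)$. The probability that $\widehat Z\in\mathcal E$ may be arbitrarily small. We therefore work on the slices $\{\widehat Z_0=s\}$, $0<s<1$, each of which lies in $\mathcal E$.

Let $\widetilde A$ be $\widehat A$ with row and column $0$ removed, and let $\widetilde\lambda_1\le\widetilde\lambda_2\le\cdots$ be its eigenvalues. On slice $s$, the vector $w$ has a Fisher-Bingham distribution on the sphere of radius $\sqrt{1-s^2}/s$. Its representation (2) takes the form
$$
\Sigma_s=\frac{(\widetilde A+t_sI)^{-1}}{2s^2},\qquad\mu_s=s\,\Sigma_s(\widehat\gamma_{-0}-2s\widehat A_{-0,0}).\tag{14}
$$
All slices thus share the eigenvectors of $\widetilde A$. Since $\operatorname{tr}\Sigma_s\le s^{-2}$, we also have $\widetilde\lambda_1+t_s\ge1/2$.

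*Step 1: Slices with too little spread cover little of the data.* Fix $r$. Call $s$ *thin* if $X_r\Sigma_sX_r^\top$ has at least $400$ eigenvalues at most $k^{-6}$. Define
$$
\Psi_s=(I+k^6X_r\Sigma_sX_r^\top)^{-1},\qquad\psi_s=\Psi_sX_r\mu_s,
$$
$$
\mathcal T_r=\bigcup_{s\text{ thin}}\{v\in\mathbb R^k:|v|\le1,\ |\Psi_sv-\psi_s|\le k^{-2}\}.
$$
The set $\mathcal T_r$ is semialgebraic, hence measurable. The matrix $\Psi_sX_r\Sigma_s^{1/2}$ has norm at most $k^{-3}$ and rank at most $k$. By (5), on every slice,
$$
\Pr\left(|\Psi_sX_rw-\psi_s|>k^{-2}\mid\widehat Z_0=s\right)\le1/p.\tag{15}
$$

For each nonempty set in the union, all entries of $\Psi_s$ and $\psi_s$ lie in $[-2,2]$. Record their positions relative to the multiples of $k^{-3}$ in this interval. By (14) and Cramer's rule, the entries are ratios of polynomials in $(s,t_s)$ of degree $O(kp)$, with positive denominators. A record is therefore a sign pattern of $O(k^5)$ bivariate polynomials of degree $O(kp)$.

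Any $N$ bivariate polynomials of degree at most $d$ have $O(N^2d^2)$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). There are thus $O(k^{12}p^2)\le p^3$ records. Choose one $s$ for each. Every point $v$ within distance $\tau$ of $\mathcal T_r$ satisfies $|\Psi_sv-\psi_s|\le4k^{-2}$ for a chosen $s$.

For thin $s$, the matrix $\Psi_s$ has $400$ eigenvalues that are at least $1/2$. The last inequality then confines $400$ orthonormal coordinates of $v$ to fixed intervals of length $16k^{-2}$. For $v=O_rx\sim N(0,k^{-2}I)$, this has probability $O(k^{-400})=O(p^{-4})$. Hence $O_rx$ lies within $\tau$ of $\mathcal T_r$ with probability $O(1/p)$, uniformly in $\widehat\theta$.

*Step 2: Each type is represented on a slice that is not thin.* Let $\mathcal G_r$ be the event that (13) holds and $X_rw\notin\mathcal T_r$. It depends on $z$ only through $T(z)$, and $P_\theta(\mathcal G_r)\ge0.9/7-o(1)$ by Step 1.

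If $P_{\widehat\theta}(\mathcal G_r)<1/k$, the total variation distance would exceed $1/8$. The divergence would also be at least $\frac18\log k-\log2>10^{-3}\log p$. This contradicts (3). Since $\mathcal G_r\subseteq\{z_0>0\}\subseteq\mathcal E$,
$$
\Pr(\widehat Z\in\mathcal G_r\mid\widehat Z_0>0)\ge P_{\widehat\theta}(\mathcal G_r)\ge1/k.
$$
Some slice $s=s(r)$ therefore gives $\mathcal G_r$ probability at least $1/k$. By (15), that slice is not thin.

*Step 3: The seven slices determine a common subspace.* On this slice, apply Lemma 3 to $q_r$ and $F_r$. Restrict the resulting hyperplane to those $h$ for which the linear part of $a_r$ vanishes at $\Sigma_s^{1/2}h$. We obtain a subspace $\mathcal H_r$ of codimension at most three and a real number $\beta_r$ such that, for $h\in\mathcal H_r$ and $v=\Sigma_s^{1/2}h$,
$$
\left||X_rv|^2-\beta_r|v|^2\right|\le k^{-22}|h|^2,\qquad|F_rv|\le k^{-22}|h|.\tag{16}
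$$

Put $j=k-402$. Because $s$ is not thin, $|X_r\Sigma_s^{1/2}h|^2\ge k^{-6}|h|^2$ on a $j$-dimensional subspace of $\mathcal H_r$. Let $\sigma_j^2$ be the $j$th largest eigenvalue of $\Sigma_s$. By (16) and the minimax principle, $\beta_r\sigma_j^2\ge k^{-6}/2$. In particular, $\beta_r>0$.

Choose a $j$-dimensional subspace $V$, with a rational basis, on which $v^\top\widetilde Av\le(\widetilde\lambda_j+\frac12)|v|^2$. Approximate diagonalization of $\widetilde A$ finds one in polynomial time. This choice does not depend on $r$ or on the slices. For $v\in V$, (14) and $\widetilde\lambda_j+t_s\ge1/2$ give
$$
|\Sigma_s^{-1/2}v|^2\le2s^2\left(\widetilde\lambda_j+t_s+\tfrac12\right)|v|^2\le2|v|^2/\sigma_j^2\le4k^6\beta_r|v|^2.
$$
Let $V^\circ$ be the intersection of $V$ with the seven spaces $\Sigma_{s(r)}^{1/2}\mathcal H_r$. It has codimension at most $21$ in $V$, so $\dim V^\circ\ge k-423$. Write $\rho_r=\sqrt{\beta_r}$ and $\varepsilon=k^{-10}$. For $v\in V^\circ$, (16) gives
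$$
\big||X_rv|-\rho_r|v|\big|\le\varepsilon\rho_r|v|,\qquad
|H_rX_rv-H_r'X_{r+1}v|\le\varepsilon(\rho_r+\rho_{r+1})|v|.\tag{17}
$$

The image $X_rV^\circ$ has codimension at most $423<M$. It therefore contains a nonzero vector whose length $H_r$ preserves, and $H_rX_r$ has norm $(1+O(\varepsilon))\rho_r$ on $V^\circ$. Likewise, $H_r'X_{r+1}$ has norm $(1+O(\varepsilon))\rho_{r+1}$ there. By (17), every $\rho_r$ equals $(1+O(\varepsilon))\rho_1$.

Fix an isometric embedding $\iota:V^\circ\to\mathbb R^k$. By polar decomposition, there are orthogonal matrices $\widehat O_r$ with $\|X_r/\rho_1-\widehat O_r\iota\|=O(\varepsilon)$ on $V^\circ$. The matrix $H_r\widehat O_r-H_r'\widehat O_{r+1}$ has norm at most two, and has norm $O(\varepsilon)$ on a subspace of codimension at most $423$. Hence the $\widehat O_r$ satisfy (10) up to Frobenius norm $O(1)$.

*Step 4: Rounding.* We cannot compute $V^\circ$, but we can compute $\Xi=X_6\Pi_VX_1^\top$, where $\Pi_V$ projects onto $V$. With $U=\widehat O_6\widehat O_1^\top$, we have, in operator norm,
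$$
\Xi/\rho_1^2=U+R+O(\varepsilon),\qquad\operatorname{rank}R\le21+423=444.
$$
The subspace $\ker R\cap\ker(R^\top U)$ has codimension at most $888$. On it, $(U+R)v=Uv$ and $(U+R)^\top Uv=v$. All but at most $888$ singular values of $U+R$ thus equal one, and the median singular value of $\Xi$ is $(1+O(\varepsilon))\rho_1^2$.

Divide $\Xi$ by this median. The result again has the form $U+R+O(\varepsilon)$, with $R$ rescaled. Reduce every singular value above one to one, and call the resulting matrix $\widehat U$. This operation is the Frobenius projection onto the convex set of contractions, so it is $1$-Lipschitz. It sends $U+R$ to a contraction that agrees with $U$ on the subspace above. Consequently,
$$
\|\widehat U-U\|_{\mathrm F}\le2\sqrt{888}+O(\varepsilon\sqrt k)=O(1).
$$
Lemma 5(b) now supplies a solution, which we find by checking each copy.

Finally, $B_6\Xi B_1$ is rational with polynomial bit length. The nonzero singular values of $\Xi$ are therefore at worst exponentially small in that length, and polynomially many bits of precision suffice. ∎

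*Proof of Theorem 2.* Given $\Gamma$, run the assumed algorithm, up to its time bound, on observations from the sampler of Lemma 6. Apply the procedure of Lemma 7 to its output. Accept only if this produces a sign vector with $\Gamma\chi=0$.

An unsatisfiable instance is never accepted. For a satisfiable instance, the simulated sample is within total variation distance $p^{O(1)}e^{-ck}=o(1)$ of a sample from $P_\theta$, where $\theta\in\Theta_p(\kappa,K,\pi_0)$. We then accept with probability at least $2/3-o(1)$. Since $p$ is polynomial in $m$, it follows that $\mathrm{NP}=\mathrm{RP}$. ∎

## Web Appendix D: Uniform Convergence of the Likelihood

*Proof of Corollary 1.* In the norm $\|A\|+|\gamma|$, the class $\Theta_p$ has an $\varepsilon/8$-net with at most $(Cp/\varepsilon)^{p^2+p}$ points. By (1), log-likelihood ratios within the class are bounded by $Cp$. Apply Hoeffding's inequality on the net with tolerance $\varepsilon/2$, and extend to the class by (1). With probability at least $1-1/p$,
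$$
\sup_{\theta'\in\Theta_p}\left|\mathcal L_n(\theta)-\mathcal L_n(\theta')-D_{\mathrm{KL}}(P_\theta\|P_{\theta'})\right|\le\varepsilon.
$$
A $u$-maximizer has $\mathcal L_n(\theta)-\mathcal L_n(\widehat\theta)\le u$, which proves (a). With $\varepsilon=1/2$, an algorithm as in (b) would satisfy (3) with probability at least $3/4-1/p$. Theorem 2 then gives $\mathrm{NP}=\mathrm{RP}$. ∎
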